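# A dichotomy for the multipliers of the safeguarded augmented Lagrangian method under subanalytic constraints and generic objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Prado and Secchin showed that the error bound condition is the weakest constraint qualification under which the safeguarded augmented Lagrangian method computes bounded multipliers for *every* objective function. We ask what is needed for *almost every* objective function. All functions have locally Lipschitz derivatives, the constraints are fixed and subanalytic (for instance, analytic or semialgebraic), and no constraint qualification is assumed. For almost every linear perturbation of the objective, we prove that the multipliers along a convergent primal subsequence are bounded if and only if its limit is a KKT point. At a feasible limit that is not a KKT point, their norms are asymptotically described by a finite list of power laws $s\rho^\beta$ in the penalty parameter $\rho$, with rational exponents $1/3\le\beta<1/2$. The list does not depend on the tolerances or the safeguards. At a KKT limit, the penalty parameters are bounded and the primal-dual sequence converges linearly, provided that the whole primal sequence converges, the safeguard is eventually inactive, and the subproblems satisfy a relative accuracy criterion. Examples show that every exponent in the stated range occurs and that neither genericity nor subanalyticity can be dropped.

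**Keywords:** Nonlinear programming, Augmented Lagrangian methods, Constraint qualifications, Genericity, Subanalytic sets

**AMS Classification:** 90C30, 90C46, 65K05, 32B20

## 1 Introduction

A safeguarded augmented Lagrangian method (ALM) produces a primal iterate and a computed multiplier at each iteration. If the multipliers stay bounded along a convergent primal subsequence, then its limit is a KKT point. The converse is false, so diverging multipliers are hard to interpret. They may mean that the limit has no Lagrange multiplier, or only that the method has failed to find one. This paper shows that, for subanalytic constraints, the second possibility is confined to a null set of objectives, and that the first comes with a characteristic rate of growth.

Boundedness of the computed multipliers was proved under quasinormality in [1] and under relaxed quasinormality in [4]. Andreani, Haeser, Prado and Secchin [3] then settled the worst case. The error bound condition (EB) guarantees boundedness, and whenever it fails, some objective and some run of the method produce unbounded multipliers. Kanzow and Krüger [19] extended the sufficiency part to composite problems. The constraint qualifications (CQs) that ensure KKT accumulation points are thus divided in [3] into two classes. Those implying EB also control the multipliers. The others, such as CPG [5], AKKT-regularity [6] and AL-regularity [2], do not.

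The bad objective in [3, Theorem 3.3] is built from a limit of normal vectors along which EB fails. It is natural to ask how exceptional such an objective is. We therefore keep the constraints fixed, however degenerate they are, and replace the objective $f(x)$ by $f(x)-c^Tx$. We assume that all derivatives are locally Lipschitz and that the constraints, but not necessarily $f$, are subanalytic.

Our main result (Theorem 3.2) holds for all $c\in\mathbb R^n$ outside a set of Hausdorff dimension at most $n-1$. Along every convergent primal subsequence of every run, the computed multipliers $u^k$ and the penalty parameters $\rho_k$ behave as follows.

| Limit of the subsequence | Size of $u^k$ |
|---|---|
| KKT point | bounded |
| feasible, not KKT | $(s+o(1))\rho_k^{\beta}$, with $(\beta,s)$ ranging over a finite set, $\beta\in\mathbb Q\cap[1/3,1/2)$ |
| infeasible | of order $\rho_k$ |

The last line is elementary. The first says that, for almost every objective, the mere existence of a Lagrange multiplier does the work of EB, so both classes of CQs give bounded multipliers. The second shows that the rate $\rho_k^{1/3}$ observed in [3, Example 3.1] is the slowest generic rate of divergence. We also obtain, for almost every $c$, bounded penalty parameters and linear convergence for runs that converge to a KKT point with an eventually inactive safeguard and sufficiently accurate subproblems (Theorem 5.1).

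Earlier genericity results are of two kinds. In [23, 12] the constraints are perturbed, which restores a classical CQ and removes the degeneracy studied here. Drusvyatskiy, Ioffe and Lewis [14, Section 4] perturb only the objective of a semialgebraic problem, and we borrow their idea of counting dimensions in the space of point–normal pairs. Their critical points, however, are defined through the feasible set. The ALM approaches that set from outside, and its multipliers depend on the functions describing it.

Concerning growth, the complementarity result of [7], proved under a Łojasiewicz-type inequality, already gives $\|u^k\|=o(\rho_k^{1/2})$ at feasible limits. Rate estimates for penalty methods with irregular constraints appear in [8], and Puiseux expansions of exact barrier trajectories in [9]. We are not aware of earlier results giving the generic equivalence, the gap below $1/3$, or the finiteness of the growth laws for inexact safeguarded runs. Our proof differentiates a family of arcs with respect to its parameters, a device that goes back to Whitney's wings in stratification theory [25].

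**Notation.** The norm is Euclidean, $\mathbb R_{++}:=(0,\infty)$, and $F'(x)$ is the Jacobian of $F$. The projection onto a closed convex set $S$ is $\mathcal P_S$. For a submanifold $M\subset\mathbb R^n$, the tangent space at $y$ is $T_yM$. The normal bundle $NM:=\{(y,w): y\in M,\ w\perp T_yM\}$ is a manifold of dimension $n$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Preliminaries

For $c\in\mathbb R^n$, consider
$$\min_{x\in\mathbb R^n}\ f(x)-c^Tx\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0, \tag{1}$$
where $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ define a nonempty feasible set $\Omega$. Put $F:=(g,h)$, $\mathcal D:=\mathbb R^p_+\times\mathbb R^q$ and $\mathcal P:=\mathcal P_{\mathcal D}$. The constraint violation is $\|\mathcal P F(x)\|$, and EB holds at $x^*\in\Omega$ if $\operatorname{dist}(x,\Omega)\le C\|\mathcal PF(x)\|$ near $x^*$. The *active set* at $y\in\Omega$ is $\{i:F_i(y)=0\}$; it includes the equality constraints.

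The following assumption is in force throughout, except in examples where we say otherwise.

**Assumption A.** *The functions $f$ and $F$ have locally Lipschitz first derivatives, and the restriction of $F$ to each closed ball is globally subanalytic.*

The second requirement holds if each component of $F$ is real analytic or semialgebraic.

We use the augmented Lagrangian
$$\mathcal L_\rho(x,\bar u):=f(x)-c^Tx+\frac1{2\rho}\|\mathcal P(\bar u+\rho F(x))\|^2$$
and the method of [3, 11], with multipliers written as $u=(\mu,\lambda)\in\mathcal D$.

---

**Algorithm 1** Safeguarded ALM.

**Step 1** (*Initialization*) Choose a compact box $\mathcal D_0\subset\mathcal D$, $\bar u^1\in\mathcal D_0$, $\rho_1>0$, $\gamma>1$, $r\in(0,1)$ and tolerances $\theta_k\to0$. Set $k:=1$.

**Step 2** (*Subproblem*) Find $x^k$ with $\eta_k:=\|\nabla_x\mathcal L_{\rho_k}(x^k,\bar u^k)\|\le\theta_k$.

**Step 3** (*Computed multiplier*) Set $u^k:=\mathcal P(\bar u^k+\rho_kF(x^k))$.

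**Step 4** (*Penalty parameter*) Let $\sigma_k:=\max\{\|\mu^k-\bar\mu^k\|,\|\lambda^k-\bar\lambda^k\|\}/\rho_k$. If $k=1$ or $\sigma_k\le r\sigma_{k-1}$, set $\rho_{k+1}:=\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$.

**Step 5** (*Safeguard*) Choose $\bar u^{k+1}\in\mathcal D_0$, increase $k$ by one and go to Step 2.

---

A *run* is any sequence generated in this way, with any admissible choices. Note that $\eta_k=\|\nabla f(x^k)-c+F'(x^k)^Tu^k\|$.

Whenever $\bar u\in\mathcal D$ and $u=\mathcal P(\bar u+\rho F(x))$, we have
$$\big|\,\|u\|-\rho\|\mathcal PF(x)\|\,\big|\le\|\bar u\|,\qquad\text{and}\qquad F_i(x)=\frac{u_i-\bar u_i}{\rho}\ \text{ if }u_i\ne0. \tag{2}$$
Along a run,
$$\|\mathcal PF(x^k)\|\le\sqrt2\,\sigma_k,\qquad\text{and}\qquad |F_i(x^k)|\le\sigma_k\ \text{ if }u^k_i\ne0. \tag{3}$$

**Proposition 2.1** (see [3, Proposition 2.1]). *Suppose that $\lim_{k\in\mathbb K}x^k=x^*$ and that $\{u^k\}_{k\in\mathbb K}$ is bounded. Then $\lim_{k\in\mathbb K}\sigma_k=0$, $x^*$ is a KKT point, and every accumulation point of $\{u^k\}_{k\in\mathbb K}$ is a Lagrange multiplier at $x^*$.*

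*Proof.* If $\{\rho_k\}$ is bounded, the test in Step 4 eventually always succeeds, so $\sigma_k\to0$. If $\rho_k\to\infty$, then $\sigma_k\to0$ along $\mathbb K$ by its definition. Now pass to the limit in (3) and in Step 2. □

We call globally subanalytic sets and maps *definable*, and use the following standard facts; see [13, 24].

**(D1)** Sets described by first-order formulas in definable data are definable, and so are derivatives of definable maps. Every definable family of nonempty sets has a definable selection.

**(D2)** Finitely many definable sets admit a common finite partition into cells. A cell of dimension $N$ is the image of an open definable subset of $\mathbb R^N$ under a definable analytic embedding. If a definable set $Z\subset\mathbb R^l\times\mathbb R$ has dimension at most $n$, the points of $\mathbb R^l$ over which $Z$ has an infinite fiber form a definable set of dimension at most $n-1$.

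**(D3)** (Puiseux's theorem with parameters [22], [24, Chapter 1].) Let $U\subset\mathbb R^N$ be nonempty, open and definable, and let $\varphi:U\times(0,1)\to\mathbb R^l$ be definable. There are an open ball $U'\subset U$, a number $t_0>0$ and integers $\nu\ge1$, $j\ge0$ such that $t^j\varphi(v,t^\nu)$ extends analytically from $U'\times(0,t_0)$ to $U'\times(-t_0,t_0)$. (Unbounded components reduce to bounded ones by taking reciprocals.) In particular, a definable function of one variable $\rho$ either vanishes for large $\rho$ or is asymptotic to a nonzero multiple of $\rho^\beta$ for some $\beta\in\mathbb Q$, called its *exponent*.

**(D4)** (Preparation theorem [21, 20], [24, Theorem 1.8.2].) For a definable $e:\mathbb R^2\to\mathbb R$, there is a cylindrical cell decomposition of $\mathbb R^2$ such that, on each open cell,
$$e(\rho,\ell)=\psi(\rho)\,|\ell-\zeta(\rho)|^{\kappa}\,\Upsilon(\rho,\ell).$$
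Here $\kappa\in\mathbb Q$, the functions $\psi$ and $\zeta$ are definable, and $\Upsilon$ lies between two positive constants.

## 3 Boundedness and growth of computed multipliers for almost every objective

We first describe diverging multipliers without reference to an objective function. A *state* is a triple $(x,\rho,\bar u)\in\mathbb R^n\times\mathbb R_{++}\times\mathcal D$. To each state we attach
$$u:=\mathcal P(\bar u+\rho F(x)),\qquad W:=F'(x)^Tu.$$

**Definition 3.1.** *The* defect *of a state at a pair $z=(y,w)\in\Omega\times\mathbb R^n$ is*
$$\max\Big\{\|x-y\|,\ \|W-w\|,\ \frac{1+\|\bar u\|}{\|u\|}\Big\},$$
*understood as $+\infty$ if $u=0$. A sequence of states* escapes at $z$ *if its defects at $z$ tend to zero.*

By (2), every escaping sequence satisfies
$$\|u^k\|\to\infty,\qquad \|u^k\|/\rho_k\to0,\qquad \rho_k\to\infty. \tag{4}$$

The KKT conditions are encoded by
$$\mathcal N:=\{(y,F'(y)^Tu):\ y\in\Omega,\ u\in\mathcal D,\ u^TF(y)=0\}.$$
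Indeed, $x^*$ is a KKT point of (1) exactly when $(x^*,c-\nabla f(x^*))\in\mathcal N$. Let $L(y)$ be the linearized cone at $y$, which consists of the vectors $d$ with $h'(y)d=0$ and $\nabla g_i(y)^Td\le0$ for all active $g_i$. Then
$$(y,w)\in\mathcal N,\quad d\in L(y)\quad\Longrightarrow\quad w^Td\le0. \tag{5}$$

Call a set of pairs *thin* if it is contained in a countable union of submanifolds of $\mathbb R^{2n}$ of dimension at most $n-1$. The next theorem concerns the constraints alone. It is proved in Section 4.

**Theorem 3.1.** *Under Assumption A, there is a thin set $\mathcal B\subset\Omega\times\mathbb R^n$, depending only on $F$, such that every $z=(y,w)\in(\Omega\times\mathbb R^n)\setminus\mathcal B$ has the following properties.*

*(a) If $z\in\mathcal N$, no sequence escapes at $z$.*

*(b) There is a finite set $\Sigma(z)\subset\big(\mathbb Q\cap[\tfrac13,\tfrac12)\big)\times\mathbb R_{++}$ such that every sequence escaping at $z$ satisfies*
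$$\lim_{k}\ \min_{(\beta,s)\in\Sigma(z)}\left|\frac{\|u^k\|}{s\rho_k^\beta}-1\right|=0\qquad\text{and}\qquad\liminf_k\frac{\rho_k\|x^k-y\|}{\|u^k\|^2}>0. \tag{6}$$

The objective enters only through the locally Lipschitz map
$$G(y,w):=w+\nabla f(y).$$

**Theorem 3.2.** *Under Assumption A, the set $G(\mathcal B)\subset\mathbb R^n$ has Hausdorff dimension at most $n-1$. Let $c\notin G(\mathcal B)$, consider any run of Algorithm 1 on (1), and suppose that $\lim_{k\in\mathbb K}x^k=x^*$.*

*(a) If $x^*$ is a KKT point, then $\{u^k\}_{k\in\mathbb K}$ is bounded.*

*(b) If $x^*$ is feasible but not a KKT point, then (6) holds along $\mathbb K$ with $z=(x^*,c-\nabla f(x^*))$. In particular, $\rho_k\to\infty$,*
$$\liminf_{k\in\mathbb K}\rho_k^{-1/3}\|u^k\|>0\qquad\text{and}\qquad\liminf_{k\in\mathbb K}\rho_k^{1/3}\|x^k-x^*\|>0.$$

*(c) If $x^*$ is infeasible, then $\rho_k\to\infty$ and $\lim_{k\in\mathbb K}\|u^k\|/\rho_k=\|\mathcal PF(x^*)\|>0$.*

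*Proof.* Locally Lipschitz maps do not increase Hausdorff dimension, which gives the first assertion.

Let $x^*$ be feasible and put $z:=(x^*,c-\nabla f(x^*))$. Since $G(z)=c$, we have $z\notin\mathcal B$. By Step 2, $F'(x^k)^Tu^k\to c-\nabla f(x^*)$ along $\mathbb K$. As $\{\bar u^k\}$ is bounded, the states $(x^k,\rho_k,\bar u^k)$ escape at $z$ along any subsequence of $\mathbb K$ on which $\|u^k\|\to\infty$.

In case (a), Theorem 3.1(a) rules out such a subsequence. In case (b), Proposition 2.1 gives $\|u^k\|\to\infty$ along all of $\mathbb K$, and Theorem 3.1(b) applies.

In case (c), bounded penalty parameters would give $\sigma_k\to0$, contradicting (3). Hence $\rho_k\to\infty$, and the limit follows from (2). □

The set $\Sigma(z)$ depends only on the constraints, the limit point and the gradient of the objective there. No choice of tolerances, safeguards or penalty updates can produce a growth law outside it.

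**Corollary 3.1.** *In the setting of Theorem 3.2, $x^*$ is a KKT point if and only if $\{u^k\}_{k\in\mathbb K}$ is bounded. If $\rho_k\to\infty$, both properties are equivalent to $\liminf_{k\in\mathbb K}\rho_k^{-1/3}\|u^k\|=0$. In particular, $\{u^k\}_{k\in\mathbb K}$ is bounded in each of the following situations:*

*(i) $x^*$ is feasible and satisfies CPG, AKKT-regularity or AL-regularity;*

*(ii) $\mathcal L_{\rho_k}(x^k,\bar u^k)\le\inf_x\mathcal L_{\rho_k}(x,\bar u^k)+\theta_k$ for all $k$, and Guignard's CQ holds at the global minimizers of (1).*

*Proof.* The equivalences follow from Theorem 3.2. Each condition in (i) makes a feasible accumulation point of the method a KKT point [5, 6, 2]. In (ii), $x^*$ is a global minimizer by [11, Theorems 5.1 and 5.2], and hence a KKT point. □

The next three examples show that Theorem 3.2 is sharp. They share a construction. Take $\mathcal D_0=\{0\}$, and let $x(\rho)$, defined for large $\rho$, be infeasible points with $x(\rho)\to x^*$ and $\nabla_x\mathcal L_\rho(x(\rho),0)\to0$ as $\rho\to\infty$. Put $x^k:=x(\rho_k)$. Whenever $\rho_k=\rho_{k-1}$, we have $\sigma_k=\sigma_{k-1}>0$ and the test in Step 4 fails. Thus $\rho_k\to\infty$, and for suitable tolerances we obtain a run converging to $x^*$.

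**Example 3.1** (*Every admissible exponent occurs*). Let $n=1$, $f=0$, $c\ne0$ and $h(x)=|x|^\kappa$, with rational $\kappa\ge2$. The origin is feasible and is not a KKT point. The stationary point of the subproblem satisfies $\kappa\rho|x|^{2\kappa-1}=|c|$, so
$$u=\rho|x|^\kappa=(|c|/\kappa)^{\kappa/(2\kappa-1)}\,\rho^{(\kappa-1)/(2\kappa-1)}.$$
These exponents exhaust $\mathbb Q\cap[1/3,1/2)$. For $1<\kappa<2$, the derivative of $h$ is not locally Lipschitz, and the exponent is below $1/3$ for every $c\neq0$.

**Example 3.2** (*The exceptional set is needed*). Let $f(x)=\|x\|^2/2$ and $g(x)=(-x_1,-x_2,x_1x_2)$ on $\mathbb R^2$. EB fails at the origin, as the points $(t,t)$ show. When $c_1,c_2<0$, the origin is the solution and a KKT point. Thus Theorem 3.2(a) applies to almost every member of an open set of problems in which EB fails at the solution.

Now consider
$$c=0,\quad x(\rho)=\rho^{-2/5}(1,1),\qquad\text{and}\qquad c=(c_1,0),\ c_1>0,\quad x(\rho)=\big(\rho^{-3/5}/c_1,\ c_1\rho^{-1/5}\big).$$
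In both cases $x(\rho)\to0$, $u=(0,0,\rho^{1/5})$ and $W\to c$. The origin is a KKT point in the first case and is not one in the second. Hence (a) and (b) can both fail, and the exceptional set can have dimension exactly $n-1$.

**Example 3.3** (*Smoothness cannot replace subanalyticity*). Let $n=1$, $f=0$, $g_1(x)=-x$ and $g_2(x)=e^{-1/x^2}\sin(1/x)$, with $g_2(0)=0$. These functions are $C^\infty$. For every $c<0$, the origin is the solution and a KKT point.

The function $g_2$ is positive on $J_j:=\big(\frac1{(2j+1)\pi},\frac1{2j\pi}\big)$ and vanishes at its endpoints. Therefore $g_2g_2'$ takes all sufficiently small negative values on $J_j$. For large $\rho$ we can thus solve $\rho g_2(x)g_2'(x)=c$ in some $J_{j(\rho)}$, with $j(\rho)\to\infty$. The solutions are exact stationary points of the subproblems and tend to $0$, while $\mu_2=c/g_2'(x(\rho))\to\infty$. So (a) fails for every $c<0$.

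## 4 Characterizing the growth of escaping sequences

The proof of Theorem 3.1 has two parts. We first study escaping arcs that depend analytically on sufficiently many parameters. We then show that a large set of bad pairs would produce such a family with impossible properties.

### 4.1 Analytic families of escaping arcs

**Definition 4.1.** *An* escaping family *consists of an open ball $U\subset\mathbb R^N$, an analytic map $(y,w):U\to\Omega\times\mathbb R^n$, and states $(x,\rho,\bar u)(v,t)$, for $(v,t)\in U\times(0,t_0)$, such that:*

1. *the derivative of $(y,w)$ has rank at least $n$ throughout $U$;*
2. *for each $v$, the defect of the state at $(y(v),w(v))$ tends to zero as $t\downarrow0$;*
3. *after multiplication by a power of $t$, the maps $x,\rho,\bar u,u,W$ extend analytically to $U\times(-t_0,t_0)$.*

*Shrinking* a family means decreasing $t_0$ and replacing $U$ by a smaller ball, not necessarily with the same center. We write $\partial_\xi$ for the derivative with respect to $v$ in the direction $\xi\in\mathbb R^N$. In this subsection, $O(t^j)$ denotes $t^j$ times a map analytic on $U\times(-t_0,t_0)$. Such remainders keep their order under $\partial_\xi$ and under $t\partial_t$.

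**Lemma 4.1.** *Every escaping family can be shrunk so that*
$$u=t^{-a}\big(\hat u(v)+O(t)\big),\qquad\rho=t^{-b}\big(\hat\rho(v)+O(t)\big), \tag{7}$$
*with positive integers $a,b$ and analytic maps $\hat u\ne0$, $\hat\rho>0$, and so that the following hold at every $v\in U$:*

*(i) the derivative of $(y,w)$ has rank exactly $n$;*

*(ii) $\liminf_{t\downarrow0}\rho\|x-y\|/\|u\|^2>0$;*

*(iii) $(y,w)\notin\mathcal N$;*

*(iv) $1/3\le a/b<1/2$;*

*(v) if $\partial_\xi y=0$ and $\partial_\xi w=0$, then $\partial_\xi\big(\|\hat u\|/\hat\rho^{\,a/b}\big)=0$.*

*Proof.* Expand the maps in powers of $t$, and shrink so that the leading coefficients of $u$ and $\rho$ vanish nowhere. This gives (7). By item 2 of Definition 4.1 and by (4),
$$x=y+O(t),\qquad W=w+O(t),\qquad \bar u=O(t^{1-a}),\qquad b>a\ge1.$$

*Step 1: two identities.* Let $\delta$ be $t\partial_t$ or $\partial_\xi$. If $u_i\ne0$ at some $(v,t)$, then $F_i(x)=(u_i-\bar u_i)/\rho$ in a neighborhood of that point, by (2). The chain rule therefore gives
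$$W^T\delta x=u^T\delta(F\circ x)=u^T\delta\Big(\frac{u-\bar u}{\rho}\Big).$$
Here $(u-\bar u)/\rho=t^{b-a}(\hat u/\hat\rho+O(t))$. With $\omega:=b-2a$ and $Q:=\|\hat u\|^2/\hat\rho>0$, we obtain
$$W^T\,t\partial_tx=t^\omega\big((b-a)Q+O(t)\big), \tag{8}$$
$$W^T\partial_\xi x=t^\omega\big(\hat u^T\partial_\xi(\hat u/\hat\rho)+O(t)\big). \tag{9}$$
The left side of (8) is $O(t)$, so $\omega\ge1$. Letting $t\downarrow0$ in (9) yields
$$w^T\partial_\xi y=0\quad\text{for all }\xi. \tag{10}$$

*Step 2: the normal bundle.* Shrink so that $y$ has constant rank. Then shrink around a point where the active set $I$ at $y(v)$ has the fewest elements, so that $I$ becomes constant. By the constant rank theorem, after a further shrinking, $y$ is a submersion into an analytic submanifold $M\subset\Omega$ on which the active set is $I$.

By (10), the map $(y,w)$ takes values in the $n$-dimensional manifold $NM$. Its rank is at least $n$, so it is a submersion into $NM$. This proves (i). It also shows that the image of $U$ is open in $NM$, a property that survives further shrinking.

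*Step 3: the distance to $M$.* The nearest-point map onto $M$ is analytic near $M$. After shrinking, let $\pi=\pi(v,t)$ be the point of $M$ nearest to $x$, so that $\pi=y+O(t)$. For small $t$ we have $\|u\|>\|\bar u\|$, and hence $x\notin\Omega$ by (2). After a last shrinking,
$$x-\pi=t^\alpha\big(d(v)+O(t)\big),\qquad\alpha\ge1,\qquad 0\ne d\perp T_yM.$$

Let $\tau$ be the orthogonal projection of $W$ onto $T_\pi M$, and put $j:=\min\{\alpha,\omega\}$. Since $\delta\pi\in T_\pi M$,
$$W^T\delta x=\tau^T\delta\pi+W^T\delta(x-\pi).$$
By (9), $\tau^T\partial_\xi\pi=O(t^j)$ for all $\xi$. Fix $v$ and choose directions $\xi$ for which the vectors $\partial_\xi y$ form a basis of $T_yM$. For small $t$, the corresponding vectors $\partial_\xi\pi$ form a basis of $T_\pi M$ that converges to this one. It follows that $\tau=O(t^j)$.

Now $t\partial_t\pi=O(t)$, and $\partial_\xi\pi$ vanishes at $t=0$ whenever $\partial_\xi y=0$. At each fixed $v$, identities (8) and (9) thus reduce to
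$$\alpha\,t^\alpha\,w^Td=(b-a)Q\,t^\omega+O(t^{j+1}), \tag{11}$$
$$t^\alpha\,w^T\partial_\xi d=t^\omega\,\hat u^T\partial_\xi(\hat u/\hat\rho)+O(t^{j+1})\qquad\text{if }\partial_\xi y=0. \tag{12}$$

As $Q>0$, equation (11) forces $\omega\ge\alpha$. Suppose that $\omega>\alpha$. Then $w^Td=0$ throughout $U$, and $w^T\partial_\xi d=0$ whenever $\partial_\xi y=0$. At any given $v$, the vector $(0,d)$ is tangent to $NM$ at $(y,w)$. By Step 2 there is $\xi$ with $\partial_\xi y=0$ and $\partial_\xi w=d$. This gives
$$0=\partial_\xi(w^Td)=\|d\|^2,$$
a contradiction. Consequently,
$$\alpha=b-2a,\qquad \alpha\,w^Td=(b-a)Q>0, \tag{13}$$
$$w^T\partial_\xi d=\hat u^T\partial_\xi(\hat u/\hat\rho)\qquad\text{if }\partial_\xi y=0. \tag{14}$$
Both $\|x-\pi\|$ and $\|u\|^2/\rho$ are of exact order $t^\alpha$, and $\|x-y\|\ge\|x-\pi\|$. This proves (ii).

*Step 4: failure of the KKT conditions.* Fix $v$. For $i\in I$ we have $F_i(\pi)=0$, and so
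$$F_i(x)=t^\alpha\nabla F_i(y)^Td+o(t^\alpha).$$
On the other hand, (2) gives $\|\mathcal PF(x)\|\le Ct^{b-a}=Ct^{\alpha+a}$. Dividing by $t^\alpha$ shows that $d\in L(y)$. Since $w^Td>0$ by (13), property (iii) follows from (5).

*Step 5: the exponent.* By (13), $b=2a+\alpha>2a$. It remains to prove that $\alpha\le a$. Fix $v$. For $i\notin I$ we have $F_i(y)<0$ and $\bar u_i/\rho\to0$, so $u_i=0$ for small $t$. The functions $F_i$, $i\in I$, vanish on $M$, and hence their gradients are normal to $M$. Therefore
$$z(t):=\big(\pi,F'(\pi)^Tu\big)\in\mathcal N\cap NM.$$
Because $F'$ is locally Lipschitz,
$$\|F'(\pi)^Tu-W\|\le C\|x-\pi\|\,\|u\|\le Ct^{\alpha-a}.$$
If $\alpha>a$, then $z(t)\to(y(v),w(v))$. The image of $U$ is open in $NM$, so it contains $z(t)$ for small $t$. This contradicts (iii). Hence $b\le3a$, and (iv) holds.

*Step 6: the constant.* Suppose that $\partial_\xi y=\partial_\xi w=0$ at $v$. Put $A:=\partial_\xi\log\|\hat u\|$ and $B:=\partial_\xi\log\hat\rho$. Differentiating the second identity in (13) and rewriting (14), we get
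$$(b-2a)\,w^T\partial_\xi d=(b-a)Q(2A-B),\qquad w^T\partial_\xi d=Q(A-B).$$
Thus $(b-2a)(A-B)=(b-a)(2A-B)$, which simplifies to $bA=aB$. This is (v). □

### 4.2 From analytic families to arbitrary sequences

For $\beta\in\mathbb Q$ and $z\in\Omega\times\mathbb R^n$, let $S_\beta(z)$ be the set of all $s\in\mathbb R_{++}$ such that $\|u^k\|/\rho_k^\beta\to s$ for some sequence escaping at $z$.

**Lemma 4.2.** *The following sets of pairs $z=(y,w)$ are thin:*

1. *the pairs in $\mathcal N$ at which some sequence escapes;*
2. *the pairs at which some sequence escapes with $\rho_k\|x^k-y\|/\|u^k\|^2\to0$;*
3. *for each rational $\beta\notin[1/3,1/2)$, the pairs with $S_\beta(z)\ne\emptyset$;*
4. *for each rational $\beta$, the pairs for which $S_\beta(z)$ is infinite.*

*Proof.* It suffices to consider pairs with $\|y\|<R$, for each $R\in\mathbb N$. States of defect less than one then have $\|x\|<R+1$, where $F$ and $F'$ are definable. By (D1), all four sets are definable, and so is $Z_\beta:=\{(z,s):s\in S_\beta(z)\}$. For example, $(z,s)\in Z_\beta$ means that $s>0$ and that for every $\varepsilon\in(0,1)$ there is a state of defect at most $\varepsilon$ with
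$$\big|\,\|u\|/\rho^\beta-s\,\big|\le\varepsilon. \tag{15}$$

Suppose that one of the first three sets has dimension $N\ge n$. For each of its points $z$ and each $\varepsilon\in(0,1)$, select definably a state of defect at most $\varepsilon$. In case 2, require also that $\rho\|x-y\|\le\varepsilon\|u\|^2$. In case 3, first select $s\in S_\beta(z)$ definably, and then require (15).

Parametrize an $N$-dimensional cell of the set by (D2), and apply (D3) to $(x,\rho,\bar u,u,W)$, with $\varepsilon=t^\nu$. The result is an escaping family. In case 1 it contradicts Lemma 4.1(iii), and in case 2 it contradicts Lemma 4.1(ii). In case 3, relations (7) and (15) force $a/b=\beta$, contradicting Lemma 4.1(iv).

For case 4, it is enough by (D2) to prove that $\dim Z_\beta\le n$. Otherwise, parametrize a cell of $Z_\beta$ of dimension $N\ge n+1$ by an analytic embedding $(y,w,s)$. Then $(y,w)$ has rank at least $n$, and the same construction gives an escaping family satisfying (15). Hence $a/b=\beta$ and $s=\|\hat u\|/\hat\rho^{\,a/b}$. By Lemma 4.1(i), at any point there is $\xi\ne0$ with $\partial_\xi y=\partial_\xi w=0$. Lemma 4.1(v) gives $\partial_\xi s=0$ as well, which is impossible for an embedding. □

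We still have to exclude sequences that follow no power law, such as those with $\|u^k\|=\rho_k^{2/5}\log\rho_k$. The preparation theorem shows that a single such sequence would force some $S_\beta(z)$ to be infinite.

*Proof of Theorem 3.1.* Let $\mathcal B$ be the union of the countably many sets in Lemma 4.2, and fix $z\notin\mathcal B$. Part (a) and the second relation in (6) follow from items 1 and 2 of that lemma.

Let $e(\rho,\ell)$ be the infimum of the number $1$ and the defects at $z$ of all states with penalty parameter $\rho$ and $\|u\|=\ell$. The function $e$ is definable, and we apply (D4) to it. For large $\rho$, the cells are separated by the graphs of finitely many definable functions of $\rho$. Let $\mathcal F$ consist of these functions and of the finitely many functions $\zeta$ that (D4) assigns to those cells. Let $\Gamma\subset\mathbb Q$ consist of $0$, $1$ and the exponents of the members of $\mathcal F$ that do not eventually vanish.

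We claim that every sequence escaping at $z$ has a subsequence along which $\|u^k\|/\rho_k^\beta$ has a finite positive limit, for some $\beta\in\Gamma$.

Suppose not. Passing to a subsequence, we may assume that each of these finitely many ratios tends to $0$ or to $\infty$. By (4), there are consecutive elements $\beta_1<\beta_2$ of $\Gamma$ with $\|u^k\|/\rho_k^{\beta_1}\to\infty$ and $\|u^k\|/\rho_k^{\beta_2}\to0$. For every $T>1$, the points $(\rho_k,\|u^k\|)$ eventually lie in
$$\mathcal R:=\{(\rho,\ell):\ \rho\ge T,\ \ T\rho^{\beta_1}\le\ell\le\rho^{\beta_2}/T\}.$$

If $T$ is large, each $\zeta\in\mathcal F$ has constant sign on $[T,\infty)$ and satisfies either $|\zeta(\rho)|\le\ell/2$ throughout $\mathcal R$ or $|\zeta(\rho)|\ge2\ell$ throughout $\mathcal R$. Hence $\mathcal R$ lies in a single open cell, and $|\ell-\zeta(\rho)|$ is comparable on $\mathcal R$ either to $\ell$ or to a power of $\rho$. After increasing $T$, either $e=0$ on $\mathcal R$, or $e$ lies between two positive multiples of a monomial $\rho^{\kappa_1}\ell^{\kappa_2}$ on $\mathcal R$.

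In the first case, take any rational $\beta\in(\beta_1,\beta_2)$. In the second case, $\kappa_1+\kappa_2\beta_i<0$ for $i=1$ or $i=2$. Indeed, otherwise the monomial would be at least $1$ on $\mathcal R$, whereas $e(\rho_k,\|u^k\|)\to0$. We can therefore take a rational $\beta\in(\beta_1,\beta_2)$ with $\kappa_1+\kappa_2\beta<0$. In both cases,
$$\lim_{\rho\to\infty}e(\rho,s\rho^\beta)=0\qquad\text{for every }s>0.$$
Thus $S_\beta(z)=\mathbb R_{++}$, contradicting $z\notin\mathcal B$. The claim is proved.

Set $\Sigma(z):=\{(\beta,s):\beta\in\Gamma,\ s\in S_\beta(z)\}$. By items 3 and 4 of Lemma 4.2, this set is finite and its exponents lie in $[1/3,1/2)$. Applying the claim to every subsequence of a given escaping sequence yields the first relation in (6). □

## 5 Primal-dual convergence without a constraint qualification

In [3, Section 3], boundedness of the multipliers is proposed as the bridge from global convergence to the local theory of the method. That theory assumes second-order sufficiency [10, 16] or noncriticality of a multiplier [18]. We now show that, for almost every $c$, neither has to be assumed. The estimates follow the pattern of those works. The new ingredient is Theorem 3.2(a), which makes them available along any subsequence converging to a KKT point.

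We need a lemma in the spirit of [14], with $\mathcal N$ in place of the graph of the normal cone.

**Lemma 5.1.** *For almost every $c$, each KKT point $x^*$ of (1) lies on an analytic submanifold $M\subset\Omega$ with constant active set such that $z^*:=(x^*,c-\nabla f(x^*))$ belongs to $NM$ and:*

*(i) a neighborhood of $z^*$ in $NM$ is contained in $\mathcal N$;*

*(ii) $\|z-z^*\|\le C\|G(z)-c\|$ for all $z\in NM$ near $z^*$.*

*Proof.* By (D2), applied in each ball of integer radius, $\Omega$ is a countable union of definable analytic cells $M$ with constant active set. If $(y,w)\in\mathcal N$ and $y\in M$, then $(y,w)\in NM$, because the active constraints vanish on $M$.

The points of $\mathcal N\cap NM$ that are not interior to this set relative to $NM$ form a definable subset of $NM$ with empty interior. This subset is thin, so its image under $G$ is null.

Moreover, $G$ is a locally Lipschitz map from the $n$-dimensional manifold $NM$ to $\mathbb R^n$. By Rademacher's theorem and the area formula [15, Chapter 3], the points where it is not differentiable, or has a singular derivative, also have a null image. If $c$ avoids these countably many null sets, then (i) and (ii) hold. □

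**Theorem 5.1.** *Under Assumption A, the following holds for almost every $c$. Consider a run of Algorithm 1 with $\lim_{k\in\mathbb K}x^k=x^*$, where $x^*$ is a KKT point with multiplier set $\Lambda$.*

*(a) For large $k\in\mathbb K$,*
$$\|x^k-x^*\|+\operatorname{dist}(u^k,\Lambda)\le C(\eta_k+\sigma_k). \tag{16}$$
*Moreover, $\lim_{k\in\mathbb K}\|u^k-\mathcal P_\Lambda(\bar u^k)\|=0$.*

*(b) Suppose in addition that the whole sequence $\{x^k\}$ converges to $x^*$, and that $\bar u^{k+1}=u^k$ and $\eta_k\le C\sigma_k$ for all large $k$. Then $\{\rho_k\}$ is bounded, and $(x^k,u^k)$ converges R-linearly to a point of $\{x^*\}\times\Lambda$.*

*Proof.* Take $c$ for which Theorem 3.2 and Lemma 5.1 both hold. Write $z^*=(x^*,w^*)$ and let $I$ be the active set at $x^*$. All indices below are large elements of $\mathbb K$. By Theorem 3.2(a), $\{u^k\}$ is bounded. Proposition 2.1 gives $\sigma_k\to0$, so $u^k$ is supported in $I$ by (3).

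Let $\pi^k$ be the point of $M$ nearest to $x^k$, and put $d^k:=x^k-\pi^k$. We first show that
$$\|d^k\|\le C\sigma_k. \tag{17}$$
Otherwise, along a subsequence, $\sigma_k/\|d^k\|\to0$, $d^k/\|d^k\|\to d\perp T_{x^*}M$ and $u^k\to u^*\in\Lambda$. For $i\in I$ we have $F_i(x^k)/\|d^k\|\to\nabla F_i(x^*)^Td$. By (3), $d\in L(x^*)$, and $\nabla F_i(x^*)^Td=0$ whenever $u_i^*\ne0$. Hence $(w^*)^Td=0$. Lemma 5.1(i) gives $(x^*,w^*+\varepsilon d)\in\mathcal N$ for small $\varepsilon>0$, and (5) then gives $\varepsilon\le0$. This contradiction proves (17).

The pairs $z^k:=(\pi^k,F'(\pi^k)^Tu^k)$ lie in $NM$, converge to $z^*$, and satisfy $\|G(z^k)-c\|\le\eta_k+C\|d^k\|$. Lemma 5.1(ii) and (17) yield $\|x^k-x^*\|\le C(\eta_k+\sigma_k)$. Consequently,
$$\|F'(x^*)^Tu^k-w^*\|\le C(\eta_k+\sigma_k).$$
Since $u^k\in\mathcal D$ is supported in $I$, Hoffman's bound [17] for the polyhedron $\Lambda$ gives (16).

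Next put $\Delta^k:=u^k-\bar u^k$ and $\tilde u^k:=\mathcal P_\Lambda(\bar u^k)$. The vectors $u^k-\tilde u^k$ are bounded and supported in $I$. By the preceding estimates,
$$\|F'(x^k)^T(u^k-\tilde u^k)\|\le C(\eta_k+\sigma_k).$$
Also, $|F_i(x^k)-\nabla F_i(x^k)^Td^k|\le C\|d^k\|^2$ for $i\in I$. Apply the variational inequality of the projection in Step 3 with the test point $\tilde u^k\in\mathcal D$. Together with (17), this gives
$$(\Delta^k)^T(u^k-\tilde u^k)\le\rho_kF(x^k)^T(u^k-\tilde u^k)\le C\rho_k\sigma_k(\eta_k+\sigma_k).$$
The left side is at least $\|\Delta^k\|^2-\|\Delta^k\|\operatorname{dist}(\bar u^k,\Lambda)$, and $\rho_k\sigma_k\le\|\Delta^k\|$. Therefore
$$\rho_k\sigma_k\le\|u^k-\bar u^k\|\le\operatorname{dist}(\bar u^k,\Lambda)+C(\eta_k+\sigma_k). \tag{18}$$
Every accumulation point $(\bar u,u)$ of $(\bar u^k,u^k)$ thus satisfies $u\in\Lambda$ and $\|u-\bar u\|\le\operatorname{dist}(\bar u,\Lambda)$. That is, $u=\mathcal P_\Lambda(\bar u)$. This completes the proof of (a).

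Under the hypotheses of (b), combining (18) with (16) at the index $k-1$ gives
$$\rho_k\sigma_k\le C(\sigma_{k-1}+\sigma_k).$$
The test in Step 4 therefore succeeds for every large $k$ with $\rho_k\ge C+C/r$. Hence $\{\rho_k\}$ is bounded, so it is eventually constant and $\sigma_k\le r\sigma_{k-1}$ for all large $k$. Finally, $\|x^k-x^*\|\le C\sigma_k$ and $\|u^k-u^{k-1}\|\le\sqrt2\rho_k\sigma_k$. Both sequences thus converge R-linearly, and the dual limit belongs to $\Lambda$ by (16). □

The set $\Lambda$ may be unbounded, and $x^*$ need not be a local minimizer. For the quadratic penalty method, where $\bar u^k=0$, part (a) says that the computed multipliers converge along $\mathbb K$ to the Lagrange multiplier of least norm.

## 6 Final remarks

By [3], the error bound condition is exactly what is needed for bounded multipliers with every objective. Under Assumption A and for almost every linear perturbation of the objective, it suffices that a Lagrange multiplier exists at the limit. When none exists, the computed multipliers grow at least like $\rho_k^{1/3}$. The primal iterates show a similar gap: their error is at most $C(\theta_k+1/\rho_k)$ at a KKT limit, by (16), and at least a positive multiple of $\rho_k^{-1/3}$ at any other feasible limit.

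These statements are asymptotic, and the proofs give no estimate of the iteration from which a growth law becomes visible. For polynomial constraints, it would be useful to bound the size of $\Sigma(z)$, and the denominators of its exponents, in terms of the degrees. Our argument also does not cover the method without safeguards, because Step 1 in the proof of Lemma 4.1 needs $\bar u$ to be of lower order than $u$.

## References

[1] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin. A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. *SIAM J. Optim.*, 29(1):743–766, 2019.

[2] R. Andreani, G. Haeser, L. M. Mito, A. Ramos, and L. D. Secchin. On the best achievable quality of limit points of augmented Lagrangian schemes. *Numer. Algorithms*, 90(2):851–877, 2022.

[3] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, revised July 10, 2026.

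[4] R. Andreani, G. Haeser, M. L. Schuverdt, and L. D. Secchin. A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences. *SIAM J. Optim.*, 35(4):2474–2489, 2025.

[5] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM J. Optim.*, 22(3):1109–1135, 2012.

[6] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences. *SIAM J. Optim.*, 26(1):96–110, 2016.

[7] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.*, 20(6):3533–3554, 2010.

[8] E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov. On convergence rate estimates for power penalty methods. *Comput. Math. Math. Phys.*, 44, 2004.

[9] S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.

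[10] E. G. Birgin, D. Fernández, and J. M. Martínez. The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems. *Optim. Methods Softw.*, 27(6):1001–1024, 2012.

[11] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, Philadelphia, 2014.

[12] J. Bolte, A. Hochart, and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM J. Optim.*, 28(2):1867–1891, 2018.

[13] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540, 1996.

[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26(1):513–534, 2016.

[15] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton, 1992.

[16] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22(2):384–407, 2012.

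[17] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[18] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. *Comput. Optim. Appl.*, 60:111–140, 2015.

[19] C. Kanzow and J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

[20] J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier*, 47(3):859–884, 1997.

[21] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup. (4)*, 27(6):661–696, 1994.

[22] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 32:555–560, 1984.

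[23] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4(4):425–430, 1979.

[24] G. Valette. On subanalytic geometry. arXiv:2507.23622, 2025.

[25] H. Whitney. Tangents to an analytic variety. *Ann. of Math.*, 81(3):496–549, 1965.
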